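\documentclass{article}

\usepackage{fullpage}
\usepackage{charter}
\usepackage[american]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\wait}{\mathsf{waiting}}
\newcommand{\done}{\mathsf{done}}

\title{A Short Proof of the Predictability of Fixed-Job Priority\\ Schedulers on Unrelated Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Cucu-Grosjean and Goossens proved that preemptive, global, work-conserving Fixed-Job Priority (FJP) schedulers, with fixed tie-breaking between processors, are \emph{predictable} on \emph{unrelated} platforms: shortening independent jobs delays no start and no completion. We give a simpler proof. Each job ranks waiting below running, slow processors below fast ones, and completion above everything. A two-paragraph argument shows that shortening jobs never moves a job down its ranking, at any instant. Predictability follows at once, in discrete and in continuous time.
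\end{abstract}

\section{Introduction}\label{sec:intro}

The workload of a real-time system is a set of \emph{jobs}. Job $J_i=(r_i,e_i,d_i)$ is released at time $r_i$ and should receive $e_i$ units of work by its deadline $d_i$. The rate at which it receives work depends on the platform, and three classes of platforms are customary, each contained in the next.

\begin{description}
\item[Identical platforms] All jobs run at the same rate on all processors.
\item[Uniform platforms] The rate depends on the processor only.
\item[Unrelated platforms] The rate depends on both the job and the processor, and it may be zero.
\end{description}

We work with unrelated platforms, under the following assumptions:
\begin{itemize}
\item jobs are \emph{independent}, so a job can run from its release until its completion;
\item scheduling is \emph{preemptive} and \emph{global}, so a job can be interrupted or moved to another processor at no cost;
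\item jobs are \emph{sequential}, so a job never uses two processors at once.
\end{itemize}

A \emph{Fixed-Job Priority} (FJP) scheduler never changes the relative priority of two jobs. Rate Monotonic and Earliest Deadline First~\cite{LL} are the standard examples. Since only bounds on the $e_i$ are known in advance, one would like to validate a system by examining the scenario in which every job takes as long as it can. This is sound when the scheduler is \emph{predictable}, meaning that smaller requirements never lead to later starts or completions.

\paragraph*{Related work.} Ha and Liu~\cite{HL} established the result for FJP schedulers on identical platforms; one step of their argument is criticized in~\cite{CG10}. Baker and Baruah~\cite{BB} studied the related notion of sustainability on those platforms. Cucu-Grosjean and Goossens treated uniform platforms in~\cite{CG06} and unrelated platforms in~\cite{CG08,CG10}. The proofs we know for unrelated platforms are the ones in these last two papers, and both rest on an inclusion between sets of idle processors. Goossens and Berten~\cite{GB} adapted that method to gang scheduling.

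Two ingredients of our argument have precedents. The first is to trace a deficit of work back to an earlier instant and blame a job of higher priority. This is done in a periodicity lemma of Cucu and Goossens~\cite[Lemma~2]{CG08}, where that job is found by counting busy processors. The second comes from matching theory. At a single instant the scheduler is a \emph{serial dictatorship}, and property~\eqref{eq:stable} below says that its assignment is stable in the sense of Gale and Shapley~\cite{GS}. It is classical that removing agents from one side of a matching market does not hurt the others on that side~\cite{GSo,Cr}. The second half of our proof is a blocking-pair argument of the kind used in that literature. We use no result of these papers.

\paragraph*{This research.} We reprove the main theorem of~\cite{CG10}, the predictability of work-conserving FJP schedulers on unrelated platforms, in the same model and with the same fixed tie-breaking between processors. What we contribute is the proof. Its main point is to treat completion as one more \emph{position} of a job, better than any processor. A single inequality between positions then expresses the claims on start times and on completion times together, and a minimal counterexample proves it.

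\paragraph*{Organization.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:old} outlines the earlier proof, for comparison only. Section~\ref{sec:predic} contains the new proof, and Section~\ref{sec:concl} concludes.

\section{Model and definitions}\label{sec:model}

The processors are $\pi_1,\ldots,\pi_m$. The jobs form a finite or infinite set $J=\{J_1,J_2,\ldots\}$, indexed by decreasing priority. Job $J_i$ runs on $\pi_j$ at rate $s_{i,j}\geq 0$, and $\pi_j$ is \emph{eligible} for $J_i$ if $s_{i,j}>0$. Each job $J_i$ ranks its eligible processors by a strict total order $\succ_i$ in which a faster processor is above a slower one. As in~\cite{CG10}, ties are broken arbitrarily but once and for all.

Time may be discrete, as in~\cite{CG10}, or continuous. The \emph{work} $w_i(t)$ is the sum, respectively the integral, over $[0,t)$ of the rate at which $J_i$ runs; this rate is $0$ when $J_i$ has no processor. At an instant $t\geq r_i$, the job is \emph{complete} if $w_i(t)\geq e_i$ and \emph{active} otherwise. Deadlines do not stop a job from running. A set of jobs is \emph{schedulable} if all its jobs complete by their deadlines.

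\begin{definition}[Work-conserving scheduler~\cite{CG10}]\label{def:wc}
  An FJP scheduler is \emph{work-conserving} if, at every instant, the active jobs choose in order of decreasing priority, and each takes its highest-ranked eligible processor among those not yet taken. A job that finds none waits.
\end{definition}

This rule determines the schedule, one job after another. The requirement $e_i$ can be any value in an interval $[e_i^-,e_i^+]$. We write $J^{(i)}\equals\{J_1,\ldots,J_i\}$, and $J^{(i)}_-$ and $J^{(i)}_+$ for the same jobs with every $e_k$ replaced by $e_k^-$ and by $e_k^+$, respectively. For each of these three sets, $S(\cdot)$ and $F(\cdot)$ are the instants at which its $i$th job starts and completes in the schedule of that set. An event that never happens has time $\infty$, and a job with requirement $0$ starts and completes at its release.

\begin{definition}[Predictable scheduler~\cite{HL,CG10}]\label{def:pred}
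  A scheduler is \emph{predictable} if, whenever $J^{(i)}_+$ is schedulable,
  \[
    S(J^{(i)}_-)\leq S(J^{(i)})\leq S(J^{(i)}_+)
    \qquad\text{and}\qquad
    F(J^{(i)}_-)\leq F(J^{(i)})\leq F(J^{(i)}_+).
  \]
\end{definition}

\begin{definition}[Position of a job]\label{def:pos}
  For $t\geq r_i$, the \emph{position} $x_i(t)$ of $J_i$ is $\done$ if $J_i$ is complete at $t$, the processor that it occupies if it is running, and $\wait$ otherwise. We extend $\succ_i$ to a total order on positions by setting, for every processor $p$ eligible for $J_i$,
  \[
    \done \;\succ_i\; p \;\succ_i\; \wait .
  \]
\end{definition}

The only property of a work-conserving scheduler that we need is the following. For every processor $p$ eligible for $J_i$ and every $t\geq r_i$,
\begin{equation}\label{eq:stable}
  p\succ_i x_i(t)
  \quad\Longrightarrow\quad
  \text{at time $t$, $p$ runs a job $J_k$ with $k<i$.}
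  \tag{$*$}
\end{equation}
Indeed, $J_i$ is then active, and it would have taken $p$ or a better processor had $p$ been free at its turn.

\section{Proof from Cucu-Grosjean and Goossens~\cite{CG10}}\label{sec:old}

Let $A(J,t)$ be the set of processors that are idle at time $t$ in the schedule of $J$. The key lemma of~\cite{CG10} states that, for schedulable sets of jobs,
\begin{equation}\label{eq:avail}
  A(J^{(i)}_+,t)\subseteq A(J^{(i)},t)\qquad\text{for all $i$ and $t$.}
\end{equation}

\paragraph*{Outline.} The proof is an induction on $i$ that builds the two schedules of $i+1$ jobs from the two schedules of $i$ jobs. At each instant it separates four cases: both idle sets are empty, only one is empty, they are equal and nonempty, or they are different and nonempty. The last case splits again, according to whether the new job picks the same processor in both schedules. Every case has two things to verify: that the inclusion survives, and that the new job progresses at least as much as its longer version. The inclusion~\eqref{eq:avail} does not mention start or completion times, so the theorem is then drawn from the facts on progress collected inside this proof.

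We compare positions instead. This removes the idle sets, the construction of intermediate schedules and the four cases, and the theorem follows from the statement of our lemma.

\paragraph*{Example.} It would not be enough to compare rates. Let $s_{1,1}=s_{1,2}=s_{2,1}=1$ and $s_{2,2}=0$, with $r_1=r_2=0$ and $e_2=1$. If $e_1=2$ and $J_1$ is placed on $\pi_2$, then $J_2$ completes at time $1$. If $e_1=1$ and $J_1$ is placed on $\pi_1$, then $J_2$ completes at time $2$, although $J_1$ runs at the same rate as before. This is why the model fixes the tie-breaking, and why a position records the processor itself.

\section{Predictability}\label{sec:predic}

The theorem rests on one lemma, which says that shortening jobs never worsens a position.

\begin{lem}\label{lem:pos}
  Let $J$ and $J'$ differ only in their execution requirements, with $e_i\leq e'_i$ for all $i$. Let $\sigma$ and $\sigma'$ be their work-conserving FJP schedules on an unrelated platform, and let primes refer to $\sigma'$. Then
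  \[
    x_i(t)\succeq_i x'_i(t)\qquad\text{for all $i$ and all $t\geq r_i$.}
  \]
\end{lem}

\begin{proof}
  Suppose not, and take the smallest $i$ such that $x'_i(t)\succ_i x_i(t)$ for some $t$. We may assume that $x'_i(t)$ is a processor. Otherwise $x'_i(t)=\done\neq x_i(t)$, so $w'_i(t)\geq e'_i\geq e_i>w_i(t)$. Hence at some instant $u<t$ the job has a strictly higher rate in $\sigma'$ than in $\sigma$, where it is still active. Then $x'_i(u)$ is a processor and $x'_i(u)\succ_i x_i(u)$, and we replace $t$ by $u$.

  Let $p=x'_i(t)$. By~\eqref{eq:stable} in $\sigma$, we have $p=x_k(t)$ for some $k<i$. By the minimality of $i$, we have $p\succeq_k x'_k(t)$. So at time $t$ in $\sigma'$, processor $p$ runs either $J_k$ or, by~\eqref{eq:stable}, a job of still higher priority. But it runs $J_i$, a contradiction.
\end{proof}

\begin{theorem}\label{th:main}
  Work-conserving FJP schedulers are predictable on unrelated platforms. The inequalities of Definition~\ref{def:pred} hold even when $J^{(i)}_+$ is not schedulable.
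\end{theorem}

\begin{proof}
  A job starts when its position is first above $\wait$, and it completes when its position is first $\done$. By Lemma~\ref{lem:pos}, neither happens later in $\sigma$ than in $\sigma'$. Apply this to the pair $J^{(i)}_-,J^{(i)}$ and to the pair $J^{(i)},J^{(i)}_+$.
\end{proof}

Taking rates $s_{i,j}$ that do not depend on $i$ gives the other two classes of platforms.

\begin{corollary}
  Work-conserving FJP schedulers are predictable on uniform platforms, and in particular on identical platforms.
\end{corollary}

Although we did not need it, the inclusion~\eqref{eq:avail} also follows from Lemma~\ref{lem:pos}. If $p$ runs $J_k$ at time $t$ in $\sigma$, then $p\succeq_k x'_k(t)$, so by~\eqref{eq:stable} $p$ is busy at time $t$ in $\sigma'$ as well.

\section{Conclusion}\label{sec:concl}

We gave a short, self-contained proof of the theorem of Cucu-Grosjean and Goossens that work-conserving FJP schedulers, with fixed tie-breaking between processors, are predictable on unrelated platforms. Once completion is ranked as the best position, there can be no highest-priority job that loses from shorter execution times, because it could only lose its processor to a job of higher priority that also loses.

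\end{document}
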